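# EXISTENCE RESULTS FOR SADDLE POINTS OF PROPERLY QUASICONVEX–QUASICONCAVE MAPS INTO PREORDERED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much structure the range of a vector saddle point problem needs, and show that a preorder is enough. A map from a product of compact convex sets into any preordered set has a strong saddle point if it is properly quasiconvex with closed lower level sets in the first variable, and properly quasiconcave with closed upper level sets in the second. Compactness may be replaced by coercivity. When the map is only quasiconcave in the second variable, the underlying minimax theorem still holds in every preordered vector space. In a complete lattice it holds exactly when meets distribute over suprema of increasing sequences. For a closed convex cone with nonempty interior, this yields saddle points on compact convex sets that are strong for the first player and weak for the second, provided the map is cone lower semicontinuous in the first variable. This proviso cannot be weakened to closedness of level sets.

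## 1. INTRODUCTION

Let $U$ and $V$ be nonempty convex subsets of real Hausdorff topological vector spaces. Let $Z$ be a real topological vector space with a closed convex cone $C\ne Z$ such that $\operatorname{int}C\neq\emptyset$, and write $z\le z'$ for $z'-z\in C$. Given $f:U\times V\to Z$, one may look for a pair $(u_0,v_0)$ that satisfies, for all $(u,v)\in U\times V$, one of three increasingly strong conditions:

$$(VSP)\qquad f(u,v_0)-f(u_0,v_0)\notin-\operatorname{int}C,\qquad f(u_0,v_0)-f(u_0,v)\notin-\operatorname{int}C;$$

$$(VSP)_1\qquad f(u_0,v_0)\le f(u,v_0),\qquad f(u_0,v_0)-f(u_0,v)\notin-\operatorname{int}C;$$

$$(VSP)_2\qquad f(u_0,v)\le f(u_0,v_0)\le f(u,v_0).$$

A solution of $(VSP)_2$ is called a *strong saddle point*.

The labels are those of Chadli and Mahdioui [2]. They study $(VSP)$ for maps that are properly quasiconvex in $u$ and properly quasiconcave in $v$, with the aim of relaxing Tanaka's $C$-semicontinuity [14], and they close by proposing the two stronger problems. Now $(VSP)_2$ and proper quasiconvexity involve only the order of $Z$. Semicontinuity has a weaker counterpart of the same kind, namely closedness of level sets. It is therefore natural to ask whether existence requires anything from $Z$ beyond its order.

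For real-valued functions the relevant theorem is Sion's [13]. Komiya [11] gave it an elementary proof, which has since been carried to nonlinear domains [10] and, by Chambert-Loir and Dedecker [3], to totally ordered ranges. The results we know for partial orders use the linear and topological structure of $Z$. Ferro [4] proved a minimax theorem for continuous maps under a proper quasiconvexity assumption. Kimura and Tanaka [9] obtained cone saddle points by nonlinear scalarization, and Kimura [8] treated several types of saddle points under cone continuity assumptions. The closest result is due to Gong [6], who obtained strong saddle points of continuous properly quasiconvex–quasiconcave maps in locally convex spaces by a fixed point argument.

We prove that properly quasiconvex–quasiconcave maps with closed level sets have strong saddle points, under compactness or coercivity, *whatever the preordered set in which they take values*. We then weaken proper quasiconcavity to convexity of upper level sets. The order now matters, and we determine the complete lattices in which the minimax theorem survives. It also survives in all preordered vector spaces, and this solves $(VSP)_1$ on compact convex sets when $f$ is $C$-lower semicontinuous in $u$.

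Section 2 contains the definitions and shows why scalarization is not available. Section 3 deals with $(VSP)_2$, and Section 4 with the asymmetric hypothesis and $(VSP)_1$.

## 2. PRELIMINARIES

Throughout, $P$ is a set with a reflexive and transitive relation $\le$. We write $[x,y]$ for a line segment and $\operatorname{co}(E)$ for a convex hull. The words increasing, decreasing and monotone are meant in the wide sense.

**Definition 2.1.** Let $K$ be a convex subset of a Hausdorff topological vector space. A map $g:K\to P$ is

(a) *properly quasiconvex* if $x\in[x_1,x_2]$ implies $g(x)\le g(x_1)$ or $g(x)\le g(x_2)$;

(b) *quasiconvex* if $\{x:g(x)\le p\}$ is convex for each $p\in P$;

(c) *lower closed* if $\{x:g(x)\le p\}$ is closed in $K$ for each $p\in P$.

Reversing the order defines *properly quasiconcave*, *quasiconcave* and *upper closed* maps.

For cone orders, (a) is Ferro's notion [4] and (b) is Luc's [12]. Condition (a) implies (b), and the map $t\mapsto(t,-t)$ into $\mathbb R^2$, ordered coordinatewise, shows that the converse fails. A monotone map on an interval is both properly quasiconvex and properly quasiconcave.

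The next lemma is familiar for cone orders.

**Lemma 2.1.** *If $K$ is nonempty, compact and convex, and $g:K\to P$ is properly quasiconvex and lower closed, then $g$ has a least value: some $x_0\in K$ satisfies $g(x_0)\le g(x)$ for all $x\in K$.*

*Proof.* Put $S(x)=\{y:g(y)\le g(x)\}$. The closed sets $S(x_1)$ and $S(x_2)$ cover $[x_1,x_2]$, and both meet it. By connectedness they have a common point $x$, and then $S(x)\subset S(x_1)\cap S(x_2)$. So the compact sets $S(x)$ have the finite intersection property, and any common point serves as $x_0$. ∎

**Definition 2.2** ([14]). A map $g:K\to Z$ is *$C$-lower semicontinuous* if $g^{-1}(z+\operatorname{int}C)$ is open in $K$ for each $z\in Z$. It is *$C$-upper semicontinuous* if $-g$ is $C$-lower semicontinuous.

**Remark 2.1.** A $C$-lower semicontinuous map is lower closed. Indeed, let $g(x)\not\le z$ and $e\in\operatorname{int}C$. Since $C$ is closed, $z'=g(x)-\varepsilon e\not\le z$ for some $\varepsilon>0$. The open set $g^{-1}(z'+\operatorname{int}C)$ contains $x$ and misses $\{g\le z\}$.

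The converse is false. Take $Z=L^\infty(0,1)$ with its usual cone, and let $\chi_t$ be the indicator function of $(0,t)$. The map $t\mapsto\chi_t$ is continuous from $[0,1]$ into $L^1$, so it is lower and upper closed. But the inverse image of $\chi_t-\frac12+\operatorname{int}C$ is $[t,1]$.

**Remark 2.2.** Let $(a_n)$ be an increasing sequence with a supremum $a$ in $P$. Its *step map* is defined on $[0,1]$ by $g(0)=a$ and $g(t)=a_{\lceil1/t\rceil}$ for $t>0$. This map is decreasing. It is lower closed, since each set $\{g\le p\}$ is empty, an interval $[1/n,1]$, or $[0,1]$.

Existence results of this kind are often proved by composing $f$ with a fixed increasing function. For maps with closed level sets this method fails even in a classical Banach lattice, and even if nonlinear functions into arbitrary chains are allowed. Our argument adapts the classical proof that $\mathcal C[0,1]$ has no nonzero order continuous linear functional.

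**Proposition 2.1.** *Let $Z=\mathcal C[0,1]$ be ordered pointwise, let $T$ be totally ordered, and let $\varphi:Z\to T$ be increasing. Suppose that $\varphi\circ g$ is lower (respectively upper) closed whenever $g:[0,1]\to Z$ is monotone and lower (respectively upper) closed. Then $\varphi$ is constant.*

*Proof.* By Remark 2.2 and its dual, each set $\{\varphi\le\sigma\}$ contains the existing suprema of its increasing sequences, and each set $\{\varphi\ge\tau\}$ contains the existing infima of its decreasing sequences.

Suppose that $a\le b$ and $\varphi(a)<\varphi(b)$. If some element of $T$ lies strictly between these values, let $\sigma=\tau$ be such an element. Otherwise let $\sigma=\varphi(a)$ and $\tau=\varphi(b)$. In both cases $\varphi(b)>\sigma$, $\varphi(a)<\tau$, and $t>\sigma$ implies $t\ge\tau$.

Let $(q_k)_{k\ge1}$ be dense in $[0,1]$, and put $h_0=b-a$. Assume that $h_{k-1}\ge0$ and $\varphi(a+h_{k-1})>\sigma$. The functions $h_{k-1}\min\{1,n|\cdot-q_k|\}$ increase with $n$ and have supremum $h_{k-1}$ in $Z$. Hence one of them, which we call $h_k$, satisfies $\varphi(a+h_k)>\sigma$.

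The sequence $(h_k)$ is nonnegative and decreasing, and $h_k(q_k)=0$, so its infimum in $Z$ is $0$. This gives $\varphi(a)\ge\tau$, a contradiction. Thus $\varphi$ agrees at comparable points. Since any two points of $Z$ have an upper bound, $\varphi$ is constant. ∎

## 3. EXISTENCE RESULTS FOR STRONG SADDLE POINTS: A CONNECTEDNESS APPROACH

The main result of the paper is the following.

**Theorem 3.1.** *Let $P$ be any preordered set, and let $f:U\times V\to P$ satisfy:*

(i) *each $f(\cdot,v)$ is properly quasiconvex and lower closed;*

(ii) *each $f(u,\cdot)$ is properly quasiconcave and upper closed;*

(iii) *(Coercivity) there are compact sets $N\subset U$, $M\subset V$ and nonempty compact convex sets $\widetilde N\subset U$, $\widetilde M\subset V$ such that, for each $(u,v)\in(U\times V)\setminus(N\times M)$, some $(\tilde u,\tilde v)\in\widetilde N\times\widetilde M$ satisfies*
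$$f(u,v)\not\le f(\tilde u,v)\quad\text{or}\quad f(u,\tilde v)\not\le f(u,v).$$

*Then there is $(u_0,v_0)\in U\times V$ such that $f(u_0,v)\le f(u_0,v_0)\le f(u,v_0)$ for all $(u,v)\in U\times V$.*

Condition (iii) holds trivially when $U$ and $V$ are compact.

The proof rests on a minimax theorem, and we begin by describing what a counterexample to it would contain. The use of connected level sets goes back to Wu [15] and Joó [7]; see also [11]. For a fixed $b\in P$, write
$$B(u)=\{v\in V:f(u,v)\ge b\}.$$

**Lemma 3.1.** *Let $V$ be compact. Let each $f(\cdot,v)$ be properly quasiconvex, and each $f(u,\cdot)$ quasiconcave and upper closed. Suppose that the sets $B(u)$ are all nonempty but have no common point. Then there are a segment $x_s=(1-s)x_0+sx_1$ in $U$, a number $\sigma\in[0,1)$, points $y_0,y_1\in V$ and a point $y\in[y_0,y_1]$ such that*
$$f(x_\sigma,y_0)\ge b,\qquad f(x_s,y_1)\ge b\ \ (\sigma<s\le1),\qquad f(x_s,y)\not\ge b\ \ (0\le s\le1).\tag{1}$$

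*Proof.* The sets $B(u)$ are compact and convex. Choose $w_1,\dots,w_n\in U$ with $\bigcap_iB(w_i)=\emptyset$ and $n$ as small as possible; then $n\ge2$. Put
$$x_0=w_1,\quad x_1=w_2,\quad V'=V\cap\bigcap_{i\ge3}B(w_i),\quad B_s=V'\cap B(x_s).$$
Each $B_s$ is compact and convex, and it is nonempty by the choice of $n$. Moreover $B_0\cap B_1=\emptyset$. Proper quasiconvexity gives
$$B_s\subset B_r\cup B_t\qquad(0\le r\le s\le t\le1).\tag{2}$$

In particular, the connected set $B_s$ lies in exactly one of $B_0$ and $B_1$. If $B_s\subset B_0$ and $r\le s$, then $B_r\subset B_0\cup B_s=B_0$. Hence $\{s:B_s\subset B_0\}$ and $\{s:B_s\subset B_1\}$ are complementary nonempty intervals. One of them contains their common endpoint $\sigma$. After reversing the segment if necessary, they are $[0,\sigma]$ and $(\sigma,1]$.

For $\sigma<s\le t$ we have $B_s\subset B_0\cup B_t$ and $B_s\cap B_0=\emptyset$, so $B_s\subset B_t$. By compactness there is $y_1\in\bigcap_{s>\sigma}B_s$. Take any $y_0\in B_\sigma$. The segment $[y_0,y_1]$ lies in $V'$ and meets both of the disjoint closed sets $B_0$ and $B_1$. It therefore contains a point $y\notin B_0\cup B_1$. By (2), $y$ lies in no $B_s$. Since $y\in V'$, this proves (1). ∎

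At the corresponding stage, Komiya's proof passes to a second level and uses the fact that $p\not\le q$ implies $p\ge q$. This is not available in a partial order. We use two values of $f$ itself as the new levels.

**Theorem 3.2.** *Let $P$ be any preordered set and let $V$ be compact. Let each $f(\cdot,v)$ be properly quasiconvex and lower closed on every segment of $U$, and let each $f(u,\cdot)$ be properly quasiconcave and upper closed. Then, for every $b\in P$,*
$$\big(\forall u\ \exists v:\ f(u,v)\ge b\big)\ \Longrightarrow\ \big(\exists v\ \forall u:\ f(u,v)\ge b\big).\tag{3}$$

*Proof.* Suppose that (3) fails, and take the points given by Lemma 3.1. Put $c_i=f(x_i,y)$ for $i=0,1$, and let $s>\sigma$.

By (1), we cannot have $f(x_s,y)\ge f(x_s,y_1)$. Proper quasiconcavity therefore gives $f(x_s,y_0)\le f(x_s,y)$. By proper quasiconvexity, $f(x_s,y)\le c_0$ or $f(x_s,y)\le c_1$. Thus the closed set
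$$\{s:f(x_s,y_0)\le c_0\}\cup\{s:f(x_s,y_0)\le c_1\}$$
contains $(\sigma,1]$, and so it contains $\sigma$. For some $i$ we obtain $b\le f(x_\sigma,y_0)\le f(x_i,y)$, which contradicts (1). ∎

*Proof of Theorem 3.1.* It suffices to find $(u_0,v_0)$ with
$$f(u_0,v)\le f(u,v_0)\quad\text{for all }(u,v)\in U\times V,\tag{4}$$
since one may then take $u=u_0$ or $v=v_0$.

*The compact case.* Suppose that $U$ and $V$ are compact. By the dual of Lemma 2.1, each $f(u,\cdot)$ has a greatest value $g(u)$. The map $g$ is lower closed, because
$$\{g\le p\}=\bigcap_{v}\{f(\cdot,v)\le p\}.$$
It is properly quasiconvex: if $u\in[u_1,u_2]$ and $g(u)=f(u,v)$, then $g(u)\le f(u_i,v)\le g(u_i)$ for some $i$. So $g$ has a least value $b=g(u_0)$. For this $b$ the premise of (3) holds. Theorem 3.2 gives $v_0$ with $f(u_0,v)\le b\le f(u,v_0)$ for all $u$ and $v$.

*The general case.* Let $K$ range over the compact convex sets with $\widetilde N\subset K\subset U$, and $L$ over those with $\widetilde M\subset L\subset V$. The convex hull of finitely many compact convex sets is compact. Hence the two families are directed by inclusion, and they cover $U$ and $V$.

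By the compact case, $f$ has a strong saddle point $(u_{KL},v_{KL})$ on $K\times L$. By (iii), it lies in $N\times M$.

For $u\in U$, let $g_L(u)$ be a greatest value of $f(u,\cdot)$ on $L$. For $v\in V$, let $h_K(v)$ be a least value of $f(\cdot,v)$ on $K$. As above, $g_L$ is lower closed and $h_K$ is upper closed. For $x\in K$,
$$g_L(u_{KL})\le f(u_{KL},v_{KL})\le f(x,v_{KL})\le g_L(x).$$
So, for fixed $L$, the compact sets $\{u\in N:g_L(u)\le g_L(x)\}$, $x\in U$, have the finite intersection property. Thus $g_L$ attains a least value over all of $U$ at some $u_L\in N$. Dually, $h_K$ attains a greatest value over $V$ at some $v_K\in M$. For $u\in K$ and $v\in L$ it follows that
$$f(u_L,v)\le g_L(u_{KL})\le f(u_{KL},v_{KL})\le h_K(v_{KL})\le f(u,v_K).$$

Let $u_0\in N$ and $v_0\in M$ be cluster points of the nets $(u_L)$ and $(v_K)$, and fix $(u,v)$. For each $K\ni u$, the closed set $\{x:f(x,v)\le f(u,v_K)\}$ eventually contains $u_L$, so $f(u_0,v)\le f(u,v_K)$. The closed set $\{y:f(u,y)\ge f(u_0,v)\}$ then eventually contains $v_K$, and (4) follows. ∎

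By Remark 2.1 and the identity $C\cap(-\operatorname{int}C)=\emptyset$, we obtain the following result in the setting of [2].

**Corollary 3.1.** *Let $f:U\times V\to Z$ be properly quasiconvex and $C$-lower semicontinuous in $u$, and properly quasiconcave and $C$-upper semicontinuous in $v$. If condition (iii) of Theorem 3.1 holds, then $(VSP)_2$, $(VSP)_1$ and $(VSP)$ have a common solution.*

The limiting argument of Brézis, Nirenberg and Stampacchia [1] also carries over to any preordered set.

**Corollary 3.2.** *Let $U$ and $V$ be compact. Let $f:U\times V\to P$ satisfy (i) and (ii) of Theorem 3.1, with closedness required only on convex hulls of finite sets. Assume also:*

(B) *if $(u_\alpha,v_\alpha)\to(u_0,v_0)$ in $U\times V$, and $(u,v)\in U\times V$ satisfies*
$$f(u_\alpha,tv+(1-t)v_0)\le f(tu+(1-t)u_0,v_\alpha)\quad\text{for all }\alpha\text{ and }t\in[0,1],$$
*then $f(u_0,v)\le f(u,v_0)$.*

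*Then $f$ has a strong saddle point.*

*Proof.* For nonempty finite sets $E\subset U$ and $F\subset V$, Theorem 3.1 gives a strong saddle point on $\operatorname{co}(E)\times\operatorname{co}(F)$. Direct the pairs $(E,F)$ by inclusion, and let a subnet of these points converge to $(u_0,v_0)$. Given $(u,v)$, eventually $u,u_0\in E$ and $v,v_0\in F$. Applying (B) to this tail gives (4). ∎

The levels in Theorem 3.1 may be restricted to the values of $f$, by taking $P=f(U\times V)$. The next example shows that they cannot be restricted to the values of each partial map, even if closedness on convex hulls of finite sets is kept. It also shows that (B) cannot be imposed on one variable at a time, that is, only when $v_\alpha=v=v_0$ for all $\alpha$ or $u_\alpha=u=u_0$ for all $\alpha$.

**Example 3.1.** Let $U$ be the weak\* compact set of probability measures on $[0,1]$, let $V=[0,1]$, and let $P=\mathbb R$. Put
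$$h(u)=\int x\,du,\qquad n(u)=\int x^{-1}du\in[1,\infty].$$
Both functions are affine; $h$ is continuous and $n$ is lower semicontinuous. Let $\psi(v)$ be the largest number $2^{-k}$ strictly below $v$, with $\psi(0)=0$. Set $G_v=\{u:n(u)<\infty,\ h(u)\le\psi(v)\}$ and
$$f(u,v)=\begin{cases}-1/n(u),&u\in G_v,\\ \max\{h(u),v\},&u\notin G_v.\end{cases}$$

For fixed $u$, we have $\{v:u\in G_v\}=(\tau,1]$ for some $\tau\in(0,1]$. The function $f(u,\cdot)$ is continuous, increasing and nonnegative on $[0,\tau]$, and is a negative constant on $(\tau,1]$. So it is quasiconcave and upper closed, and its maximum is positive.

For fixed $v$, the set $\{f(\cdot,v)\le c\}$ equals $\{n\le-1/c,\ h\le\psi(v)\}$ if $c<0$, equals $G_v$ if $0\le c<v$, and equals $\{h\le c\}$ if $c\ge v$. All these sets are convex, and those of the first and third kinds are closed. For finite $E$, the set
$$G_v\cap\operatorname{co}(E)=\{h\le\psi(v)\}\cap\operatorname{co}(E\cap\{n<\infty\})$$
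is closed too. Since $f(\cdot,v)$ takes no value in $[0,v)$, every set $\{u:f(u,v)\le f(x,v)\}$ is closed in $U$.

However, the Dirac measures satisfy $f(\delta_{\psi(v)},v)\le0$ for every $v$, while $\max_vf(u,v)>0$ for every $u$. Hence there is no saddle point.

**Remark 3.1.** If $P$ is a complete lattice, Theorem 3.2 with $b=\inf_u\max_vf(u,v)$ gives
$$\max_v\inf_uf(u,v)=\inf_u\max_vf(u,v).$$
For $P=[-\infty,\infty]$ this is Sion's theorem, with the weakened semicontinuity on the noncompact side that appears in [1].

Theorem 3.1 removes continuity, local convexity and all assumptions on the range from Gong's existence result [6]. It covers, for instance, cones that are not closed or have no interior, and set-valued maps under any preorder on sets.

In the special case of Corollary 3.1 with compact $U$ and $V$, scalarization is an alternative. For continuous positive linear functionals $\ell$, the saddle sets of $\ell\circ f$ are nonempty by Sion's theorem, and Lemma 2.1 shows that they have the finite intersection property. Proposition 2.1 excludes such a reduction for Theorem 3.1.

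**Remark 3.2.** For compact $U$ and $V$, Corollary 3.1 has the hypotheses of [2, Theorem 4.3] and a stronger conclusion. Our coercivity condition and condition (B) are modelled on those of [2], but differ from them.

We have not used the results of [2]. In the scalar case, relation (1) in the proof of [2, Lemma 3.1] provides a single point that minimizes every $f(\cdot,y)$, and no such point exists for $f(u,v)=uv$ on $[-1,1]^2$.

## 4. EXISTENCE RESULTS UNDER PROPER QUASICONVEXITY IN ONE VARIABLE

We now assume that $f(u,\cdot)$ is only quasiconcave. Strong saddle points may then fail to exist, as $f(u,v)=(v,-v)$ on $[0,1]^2$ shows. Whether (3) still holds depends on $P$.

**Definition 4.1.** The preordered set $P$ has *property (MC)* if the following holds whenever $(a_n)$ is an increasing sequence with a supremum $a$, and $b\le a$: every upper bound $c$ of the set
$$\{p:\ p\le b\text{ and }p\le a_n\text{ for some }n\}$$
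satisfies $b\le c$.

**Remark 4.1.** (a) In a complete lattice, (MC) says that $b\wedge\sup_na_n=\sup_n(b\wedge a_n)$ for all $b$ and all increasing sequences. This is the sequential form of meet-continuity [5]. It fails in the lattice of closed subsets of $[0,1]$: take $a_n=[1/n,1]$ and $b=\{0\}$.

(b) Every vector space preordered by a convex cone has property (MC). Indeed, $b-a+a_n$ lies below both $b$ and $a_n$, hence below $c$. Thus $a_n\le c-b+a$ for all $n$. It follows that $a\le c-b+a$, that is, $b\le c$.

**Theorem 4.1.** *If $P$ has property (MC), then Theorem 3.2 remains true with "quasiconcave" in place of "properly quasiconcave". If $P$ is a complete lattice without property (MC), this statement fails, already for $U=V=[0,1]$.*

*Proof.* Let $P$ have property (MC), and suppose that (3) fails. Take the points of Lemma 3.1, and put $a(s)=f(x_s,y_0)$.

We have $a(1)\not\ge b$, since otherwise quasiconcavity would give $f(x_1,y)\ge b$. As $a(\sigma)\ge b$, it follows that $a(\sigma)\not\le a(1)$. By lower closedness there is $\rho\in(\sigma,1)$ with $a(s)\not\le a(1)$ on $[\sigma,\rho]$. For $\sigma\le r\le s\le\rho$ we have $x_s\in[x_r,x_1]$, so proper quasiconvexity gives $a(s)\le a(r)$.

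Each $f(x_s,y)$ lies below $f(x_0,y)$ or $f(x_1,y)$. So we may choose $i\in\{0,1\}$ and a sequence $s_n\downarrow\sigma$ in $(\sigma,\rho]$ such that
$$f(x_{s_n},y)\le c:=f(x_i,y)\quad\text{for all }n.$$
The sequence $a_n=a(s_n)$ is increasing and bounded above by $a(\sigma)$. By lower closedness, $a(\sigma)$ is a supremum of it.

Let $p\le a_n$ and $p\le b$. Then $f(x_{s_n},\cdot)\ge p$ at both $y_0$ and $y_1$, so $p\le f(x_{s_n},y)\le c$. Property (MC) now gives $b\le f(x_i,y)$, which contradicts (1).

Conversely, let $P$ be a complete lattice without (MC). There are an increasing sequence $(a_n)$ with supremum $a$ and an element $b\le a$ such that $c:=\sup_n(a_n\wedge b)<b$. Let $g$ and $g'$ be the step maps of $(a_n)$ and $(a_n\wedge b)$. Define
$$f(u,0)=g(u),\qquad f(u,v)=g'(u)\ \ (0<v<1),\qquad f(u,1)=\begin{cases}c,&u=0,\\ b,&u>0.\end{cases}$$
Each $f(\cdot,v)$ is monotone and lower closed. For $u>0$ we have $g'(u)=g(u)\wedge b$, so every upper level set of $f(u,\cdot)$ is $[0,1]$, $\{0\}$, $\{1\}$ or empty. The same holds for $u=0$, since $c\le a$. Thus each $f(u,\cdot)$ is quasiconcave and upper closed.

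The premise of (3) holds, because $f(0,0)=a\ge b$ and $f(u,1)=b$ for $u>0$. The conclusion fails, because $f(1,0)=a_1\not\ge b$ and $f(0,v)=c\not\ge b$ for $v>0$. ∎

We return to the space $Z$ and the cone $C$ of the introduction.

**Theorem 4.2.** *Let $U$ and $V$ be compact, and let $f:U\times V\to Z$ satisfy:*

(i) *each $f(\cdot,v)$ is properly quasiconvex and $C$-lower semicontinuous;*

(ii) *each $f(u,\cdot)$ is quasiconcave and upper closed.*

*Then $(VSP)_1$ has a solution. More precisely, let $m(v)$ be a least value of $f(\cdot,v)$, and call $v_0$ maximal if $m(v)\ge m(v_0)$ implies $m(v)\le m(v_0)$. Maximal points exist, and each of them is the second component of a solution.*

*Proof.* The map $m$ exists by Remark 2.1 and Lemma 2.1. The sets $\{m\ge p\}=\bigcap_u\{f(u,\cdot)\ge p\}$ are compact, so every chain in $m(V)$ has an upper bound in $m(V)$. Zorn's lemma gives a maximal point.

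Fix any maximal $v_0$. After subtracting a constant from $f$, we may assume $m(v_0)=0$. Take $e\in\operatorname{int}C$, and for $\varepsilon>0$ put
$$I=\{u:f(u,v_0)\le0\},\qquad K_\varepsilon=\{u:f(u,v)\notin\varepsilon e+\operatorname{int}C\text{ for all }v\in V\}.$$
Both sets are compact by (i). The set $K_\varepsilon$ is convex, by proper quasiconvexity and the inclusion $\operatorname{int}C+C\subset\operatorname{int}C$.

We claim that $I\cap K_\varepsilon\ne\emptyset$. Suppose not. If $K_\varepsilon\ne\emptyset$, let $d$ be a least value of $f(\cdot,v_0)$ on $K_\varepsilon$; otherwise let $d=e$. In both cases $d\ge0$ and $d\not\le0$. Choose $\delta\in(0,1]$ so small that $b:=\delta d\le\varepsilon e$.

For $u\in K_\varepsilon$ we have $f(u,v_0)\ge d\ge b$. For $u\notin K_\varepsilon$, some $v$ satisfies $f(u,v)\ge\varepsilon e\ge b$. By Theorem 4.1 and Remark 4.1(b), there is $v$ with $m(v)\ge b\ge0$. Maximality of $v_0$ gives $m(v)\le0$. Hence $d\le0$, a contradiction.

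The sets $I\cap K_\varepsilon$ shrink as $\varepsilon\downarrow0$, so they have a common point $u_0$. For every $u$,
$$f(u_0,v_0)\le0\le f(u,v_0).$$
Suppose that $f(u_0,v)-f(u_0,v_0)\in\operatorname{int}C$ for some $v$. Since $f(u_0,v_0)\ge0$, we get $f(u_0,v)\in\operatorname{int}C$. Then $f(u_0,v)\in\varepsilon e+\operatorname{int}C$ for small $\varepsilon$, contrary to $u_0\in K_\varepsilon$. So $(u_0,v_0)$ solves $(VSP)_1$. ∎

In contrast with Theorem 3.1, lower closedness is not enough in (i).

**Example 4.1.** Let $U=V=[0,1]$ and $Z=L^\infty(0,1)$. With $\chi_u$ as in Remark 2.1, put
$$f(u,0)=1-\chi_u,\qquad f(u,v)=(1+v)\chi_u-1\quad(v>0).$$
Each $f(\cdot,v)$ is monotone and continuous into $L^1$, hence properly quasiconvex and lower closed.

For fixed $u$, the function $f(u,v)$ equals $v$ on $(0,u)$. On $(u,1)$ it equals $1$ if $v=0$ and $-1$ otherwise. So the upper level sets of $f(u,\cdot)$ are closed intervals or empty, and (ii) holds.

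If $v_0=0$, the first condition of $(VSP)_1$ forces $u_0=1$, and $f(1,1)-f(1,0)=1\in\operatorname{int}C$. If $v_0>0$, it forces $u_0=0$, and $f(0,0)-f(0,v_0)=2\in\operatorname{int}C$. Thus $(VSP)_1$ has no solution.

## 5. CONCLUSION

For properly quasiconvex–quasiconcave maps with closed level sets, under compactness or coercivity, the strong problem proposed in [2] is solvable in every preordered set. When one variable is only quasiconcave, the minimax theorem holds under property (MC), which is automatic in vector spaces and necessary in complete lattices. The mixed problem is then solvable on compact convex sets if Tanaka's semicontinuity is kept in the properly quasiconvex variable, and it may be unsolvable otherwise.

We have not determined the exact condition in Theorem 4.1 for preordered sets that are not complete lattices. We have also not decided whether (B) can be replaced by the strong analogue of condition (iii) of [2, Theorem 3.2].
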